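# An Uncertainty-Triggered Backup for Safe Adaptive Control with Input Limits and Unmatched Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study safe adaptive control of nonlinear plants that are affine in $p$ unknown constants from a known compact set. For matched uncertainty and unlimited inputs, Fisher, Autenrieb and Annaswamy showed that a buffered safety filter can stop being conservative after some unquantified time. We sharpen their theorem and extend it to unmatched uncertainty and limited inputs. Besides Lipschitz regularity, we assume that each candidate plant, if known, has a barrier-certified controller and a backup controller. The backup must return that plant in time $T$ to a common home set and keep it there, and the initial state must lie in this set. With exact state measurements, our controller is always safe and needs no buffer. It exactly reproduces the closed loop of a candidate plant outside at most $p$ intervals of length at most $T+\tau$, for any $\tau>0$. We also bound the number of interruptions under small noise, given a sufficient buffer, and treat output feedback for plants in output-injection form that start near rest. A lower bound shows that $p$ interruptions can be unavoidable.

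## I. Introduction

An adaptive controller that must respect state constraints has to be cautious while its model is poor, and should stop being cautious afterwards. Control barrier functions (CBFs) [2] enforce such constraints when the plant is known. This paper asks how much must be given up when it is not.

Two difficulties arise. The command need not excite the plant, so the parameters may never be identified. Moreover, under input limits or unmatched uncertainty, whether a state is safe depends on dynamics that the plant has not yet encountered. A controller that waits for a model error to appear may then react too late.

Adaptive CBFs were developed in [3]–[5], with margins tied to the parameter error. Fisher, Autenrieb and Annaswamy [1] proved that conservatism can vanish in finite time without excitation, apart from a fixed buffer $\delta>0$; see also [6]. Their theorem concerns feedback-linearizable plants with matched uncertainty and does not bound the time spent being conservative. They leave open unmatched uncertainty, general nonlinear plants, input limits and output feedback. Shen et al. [7], using the triggered identifier of [8], obtain safety and exact cancellation of the uncertainty after at most $p$ updates, without parameter bounds. They require a known input matrix, unlimited inputs and a parameter-independent CBF.

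Input limits can be handled with backup controllers [9]. The adaptive version of Daş et al. [10] assumes one backup that works for every parameter, and its tightening is shown to vanish when the parameter error bounds do. Safe exploration methods [11], [12] reduce uncertainty actively. The closest is that of Prajapat et al. [12], who reach near-optimal performance after finitely many experiments. They cover nonparametric stochastic models, which we do not, but they need a positive tolerance and a robustly invariant terminal set within which every model is controllable. Saligrama [13] studies when safety prevents adaptation altogether.

We propose an Uncertainty-Triggered Backup (UTB). It runs the controller designed for the current estimate and monitors the uncertainty along the backup maneuver. When that uncertainty reaches a threshold, it executes the maneuver, which is then both safe and informative. The idea that such maneuvers are informative appears in [12], and counting updates by dimension comes from [7], [8]. We also use optimistic estimates [14] and a determinant argument familiar from [15], [16].

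Our contributions are as follows. The first three assume Lipschitz data, a known compact parameter set, and a start in a home set to which each candidate plant can return, and in which it can stay, under its own backup.

1. With exact state measurements, UTB is safe and follows a known-parameter loop exactly, apart from at most $p$ interruptions of bounded length (Theorem 1). No buffer, matching condition, known control direction or robust backup is needed. Corollary 1 specializes this to the setting of [1].
2. With small bounded noise and a sufficient buffer, the number of interruptions has an explicit bound. For a fixed buffer, it equals $p$ once the noise is small enough (Theorem 2).
3. On some plants, every safe deterministic controller needs $p$ interruptions, of total length at least $p(T-5)$ (Theorem 4).
4. For noise-free plants in output-injection form that start near rest and have exponentially stabilizing backups, output feedback needs at most $p+n$ interruptions after start-up, where $n$ is the state dimension (Theorem 3).

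Section II states the problems, Sections III and IV solve them, and Section V gives an example and the lower bound. All proofs are in the Appendix.

## II. Preliminaries and Statement of the Problem

### II.A Definitions and Notation

States, inputs and outputs carry the maximum norm $\|\cdot\|$, and parameters carry the Euclidean norm $|\cdot|$. For a matrix $Z$ with $p$ columns, $\|Z\|$ is the largest Euclidean norm of a row, so $\|Z\theta\|\le\|Z\||\theta|$. The function $\mathrm{sat}$ clips its argument to $[0,1]$. For a Lipschitz function $H$, we write
$$DH(x;v)=\liminf_{s\downarrow0}\frac{H(x+sv)-H(x)}{s}.$$
Solutions are meant in the sense of Carathéodory. Where they are not unique, our guarantees hold for all of them.

### II.B The Matched Case

The plant in [1] is
$$\dot x=Ax+B(\Lambda u-F(x)\vartheta), \tag{1}$$
with $(\vartheta,\Lambda)$ unknown and $A_m=A+BK$ Hurwitz. From a constraint of any relative degree, [1] builds a smooth function $\bar h$ and a compact set $\mathcal C_0\subset\{\bar h\ge0\}$ of safe states, which the plant cannot leave while $\bar h\ge0$. We take these as given. With $g=\nabla\bar h$, Assumption 2 of [1] implies
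$$\bar h(x)\ge0,\ B^\top g(x)=0\ \Longrightarrow\ g(x)^\top A_mx>-\alpha(\bar h(x)-\delta). \tag{2}$$
For a bounded command $r_*(t)$, the known-parameter loop is
$$\dot x=A_mx+Br_s(t,x),\qquad r_s=r_*+\mu B^\top g, \tag{3}$$
where $\mu$ is the least nonnegative number giving $\dot{\bar h}\ge-\alpha(\bar h-\delta)$.

Theorem 4 of [1] assumes known parameter bounds, a positive diagonal $\Lambda$, $\delta>0$ and $x(0)\in\mathcal C_0$. It gives safety, boundedness, a model-following error that tends to zero, and a finite time after which the filtered command equals $r_s$.

### II.C Statement of the Problem

We consider
$$\dot x=f(x,u)+\Phi(x,u)\theta_*+w,\qquad y=x+v,\qquad u\in U. \tag{4}$$
Here $x\in\mathbb R^n$, $U\subset\mathbb R^m$ is compact, $f$ and $\Phi$ are known and continuous, and $\theta_*\in\mathbb R^p$ is unknown. The signal $w$ is measurable, $v$ is continuous, and $\|w\|,\|v\|\le\eta$ for a known $\eta$. We write $f_\theta=f+\Phi\theta$.

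The *safety objective* is $x(t)\in S=\{h\ge0\}$ for all $t$, where $h$ is continuous. For each candidate $\theta$, we are given the controller $k_\theta$ that would be used to track a desired trajectory $x_*$ safely if $\theta$ were known. Its loop is
$$\dot x=f_\theta(x,k_\theta(t,x)). \tag{5}$$
The *control objective* is to follow such a loop with few and short interruptions.

**Problem 1 (Exact measurements).** Meet both objectives for (4) with $\eta=0$.

**Problem 2 (Bounded noise).** Do so with $\eta>0$, following (5) approximately.

**Problem 3 (Output feedback).** Do so under the constraint $h(y)\ge0$, with $x(0)$ unknown, for
$$\dot x=Ax+f(y,u)+\Phi(y,u)\theta_*,\qquad y=Cx,\qquad u\in U. \tag{6}$$

**Remark 1.** Rate limits fit (4) by appending the actuator position to the state.

## III. Safe Adaptive Control with Exact Measurements

This section solves Problem 1. We keep $\eta$ in the design so that Section IV can reuse it.

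**Assumption 1.** The parameter $\theta_*$ lies in a known compact set $\Theta$ of diameter at most $1$. There are an open set $X$ and constants $L,\ell\ge1$ such that:

- (a) if a trajectory of (4) from $x(0)$ stays in $S$ on $[0,t]$, then $X$ contains the open unit ball about $x(t)$;
- (b) on $X$, for all $u\in U$ and $\theta\in\Theta$, $f_\theta(\cdot,u)$ is $L$-Lipschitz, $\|\Phi(\cdot,u)\|\le L$, and $h$ is $\ell$-Lipschitz.

The diameter bound is a scaling of $\Phi$. The unit neighborhood of $S$ always satisfies (a).

**Assumption 2.** There are constants $T\ge0$, $\alpha,d>0$ and $\delta\in[0,d]$, and an $\ell$-Lipschitz function $b$ on $X$. Each $\theta\in\Theta$ has an $\ell$-Lipschitz function $H_\theta$ on $X$ and $U$-valued feedbacks $k_\theta(t,x)$ and $\kappa_\theta(x)$. Put
$$[s]=\min\{s,d\},\qquad S_\theta=\{x\in X:H_\theta>0\},\qquad S_b=\{x\in X:b>0\}.$$

- (a) *Barrier.* The law $k_\theta$ is measurable in $t$ and continuous in $x\in S_\theta$. Whenever $0<H_\theta(x)\le d$,
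$$DH_\theta\big(x;f_\theta(x,k_\theta(t,x))\big)\ge-\alpha(H_\theta(x)-\delta). \tag{7}$$
- (b) *Return.* The law $\kappa_\theta$ is continuous on $X$. The maps $\Phi(\cdot,\kappa_\theta(\cdot))$ and $f_{\theta'}(\cdot,\kappa_\theta(\cdot))$, $\theta'\in\Theta$, are $L$-Lipschitz there. For $x\in S_\theta$ and $s\in[0,T]$, the flow $\varphi_\theta(s,x)$ of plant $\theta$ under $\kappa_\theta$ lies in $X$, and
$$h(\varphi_\theta(s,x))\ge[H_\theta(x)],\qquad b(\varphi_\theta(T,x))\ge[H_\theta(x)]. \tag{8}$$
- (c) *Home.* For $x\in S_b$ and $s\in[0,T]$, we have $H_\theta(x)\ge b(x)$ and $b(\varphi_\theta(s,x))\ge[b(x)]$.

We call $\kappa_\theta$ the backup and $S_b$ the home set. Each safety inequality above concerns one plant under its own controller. No continuity in $\theta$ is required.

### III.A Adaptive Control Design

Define
$$E=e^{LT},\qquad \Gamma=4\ell E,\qquad \nu=4L(1+T)\eta. \tag{9}$$
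The controller works in episodes. Episode $j$ starts at time $t_j$ with a compact set $\Theta_j$ and an estimate $\hat\theta=\hat\theta_j\in\Theta_j$, both fixed during the episode. We set $t_0=0$ and $\Theta_0=\Theta$. The *width* of a matrix or row $Z$ is the seminorm
$$\omega_j(Z)=\max_{\theta\in\Theta_j}\|Z(\theta-\hat\theta_j)\|\le\|Z\|.$$

While *tracking*, the controller uses a closed-loop reference model and a filtered regressor:
$$u=k_{\hat\theta}(t,x_m),\qquad \dot x_m=f_{\hat\theta}(y,u)+e_x,\qquad \dot\Omega=-\Omega+\Phi(y,u). \tag{10}$$
Here $e_x=y-x_m$, $x_m(t_j)=y(t_j)$ and $\Omega(t_j)=0$. During a *backup* that starts at $t'$, it applies $u=\kappa_{\hat\theta}(y)$ for at most $T$ time units and records
$$Y(s)=\int_{t'}^{t'+s}\Phi(y,u)\,dt,\qquad e_b(s)=y(t'+s)-y(t')-\int_{t'}^{t'+s}f_{\hat\theta}(y,u)\,dt. \tag{11}$$

**Lemma 1.** Under Assumption 1, as long as $x,y\in X$,
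$$\|e_x-\Omega(\theta_*-\hat\theta)\|\le\nu,\qquad \|e_b-Y(\theta_*-\hat\theta)\|\le\nu.$$

### III.B Uncertainty-Triggered Backup

For $z\in S_{\hat\theta}$, write $\varphi=\varphi_{\hat\theta}(\cdot,z)$. We measure the uncertainty along this predicted backup by
$$W(s,z)=\int_0^s\Phi(\varphi,\kappa_{\hat\theta}(\varphi))\,ds',\qquad \Delta_j(z)=\max_{0\le s\le T}\omega_j(W(s,z)). \tag{12}$$
Choose $\tau>0$ and a continuous function $\bar\epsilon(t)$ with values in $(0,\min\{d,1\}/\Gamma]$. The threshold for a margin $\beta>0$ is
$$\epsilon(t,\beta)=\min\{\bar\epsilon(t),\beta/\Gamma\}. \tag{13}$$

Episode $j$ of UTB has four steps.

1. **Check.** Let $\epsilon=\epsilon(t_j,b(y(t_j)))$. If $\Delta_j(y(t_j))<\epsilon$, go to Step 2. Otherwise, run the backup until the first $s$ with $\omega_j(W(s,y(t_j)))=\epsilon$, and go to Step 4.
2. **Track.** Run (10) until $\max\{\|e_x\|,\Delta_j(y)\}$ reaches $\epsilon(t,H_{\hat\theta}(x_m))$. If $\eta=0$, also stop at the first $t\in t_j+\tau\mathbb N$ such that $e_x\not\equiv0$ on $[t_j,t]$.
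3. **Return.** Run the backup for time $T$.
4. **Update.** Among all rows of $\Omega$ and $Y$ recorded in the episode, let $a_j^\top$ have the largest width. Let $z_j$ be the matching entry of $e_x$ or $e_b$, and set
$$\Theta_{j+1}=\{\theta\in\Theta_j:|a_j^\top(\theta-\hat\theta_j)-z_j|\le\nu\}. \tag{14}$$

Let $M(\theta)$ be any upper bound on $\limsup_{t\to\infty}\|x-x_*\|$ over the solutions of (5) that start in $S_b$, at any time. Our main result is the following.

**Theorem 1.** Let Assumptions 1 and 2 hold, with $\delta=0$ allowed. Let $\eta=0$ and $x(0)\in S_b$. For any choice of the estimates $\hat\theta_j\in\Theta_j$, UTB has these properties:

- (a) solutions exist for all $t\ge0$, and $u(t)\in U$;
- (b) $h(x(t))>0$ for all $t\ge0$;
- (c) at most $p$ episodes end, so the feedback law switches at most $2p$ times;
- (d) outside at most $p$ intervals, each of length at most $T+\tau$, we have $u=k_{\hat\theta}(t,x)$, and $x$ solves (5) exactly with $\theta=\hat\theta$;
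- (e) at each tracking time $t$, the true response to the backup from $x(t)$ would stay within $2E\bar\epsilon(t)$ of its prediction for $T$ time units;
- (f) if $\iota\ge0$ and each estimate satisfies $M(\hat\theta_j)\le\inf_{\Theta_j}M+\iota$, then
$$\limsup_{t\to\infty}\|x-x_*\|\le M(\theta_*)+\iota.$$

**Remark 2.** The final estimate may differ from $\theta_*$. Claim (f) shows that this need not cost tracking performance. If $M$ is lower semicontinuous, one can take $\iota=0$.

**Remark 3.** Evaluating (12) takes one simulation of the estimated model. If $\Theta$ is a polytope, each width takes $2n$ linear programs.

In the matched case the loop (3) is the same for every parameter, so the choice of estimates is immaterial.

**Corollary 1.** Consider (1) with $F$ locally Lipschitz and exact measurements. Let (2) hold for some $\delta\ge0$. Let $(\vartheta,\Lambda)$ have $p$ unknown entries and lie in a known compact set on which $\Lambda$ is invertible. Let $x(0)\in\mathcal C_0$ and $\bar h(x(0))>0$.

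Then UTB with $T=0$ keeps $x\in\mathcal C_0$ with bounded input, and (3) holds exactly outside at most $p$ intervals of length at most $\tau$. If all candidate matrices $\Lambda$ are positive diagonal, $\bar h(x(0))=0$ can be allowed by adding one initial interval.

Thus the total time spent off the known-parameter loop can be made arbitrarily small. After the last interval, the model-following error of [1] obeys $\dot e=A_me$ and decays exponentially. For known $\Lambda$, the corollary is close to [7]. The main new content of Theorem 1 is the case $T>0$.

### III.C Intuition Behind UTB and Assumption 2

The signal $e_x$ reports errors that have already affected the plant, while $\Delta_j$ reports errors that would affect its way home. Since $\Delta_j$ changes continuously, it reaches the threshold while the backup is still safe for every remaining candidate. Executing the backup then reveals a new linear function of $\theta_*$. The plant ends at home, where any candidate's design can take over. Each episode may use up part of the margin, but only $p$ episodes can end. This is why the home set need not be robustly invariant.

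Some return property is necessary, for the reason studied in [13]. Consider
$$\dot x=u+f_0(x)+\theta\phi(x),\qquad |u|\le1,\qquad \theta\in\{0,1\},$$
with $x(0)=-1$ and the constraint $x\le5$. Take Lipschitz $f_0,\phi\ge0$ such that $f_0=2$ on $[1,2]$, $f_0=0$ outside $(0,3)$, $\phi=0$ for $x\le1$, and $\phi=2$ for $x\ge2$.

Both plants can rest at $-1$, and plant $0$ can be regulated safely to $4$. Plant $1$, however, has $\dot x\ge1$ whenever $x\ge1$. The plants agree for $x\le1$, so a controller that is safe for both never lets either reach $1$.

### III.D Constructing the Barrier Functions

The functions $H_\theta$ can be built from the backups. We combine the construction of [9] with exponential weights as in [17].

**Lemma 2.** Let $X=\mathbb R^n$, and let the $\kappa_\theta$ have the regularity in Assumption 2(b). Let $b\le h$, with both functions $\ell_0$-Lipschitz and $\ell_0\ge1$. Suppose that for all $s\ge0$ and $x\in S_b$,
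$$b(\varphi_\theta(s,x))-d\ge e^{-\alpha s}(b(x)-d). \tag{15}$$
Define
$$H_\theta(x)=d+\min\Big\{\min_{0\le s\le T}e^{\alpha s}\big(h(\varphi_\theta(s,x))-d\big),\ e^{\alpha T}\big(b(\varphi_\theta(T,x))-d\big)\Big\}. \tag{16}$$
Then Assumption 2 holds with $k_\theta=\kappa_\theta$, $\delta=d$ and $\ell=\ell_0e^{(\alpha+L)T}$.

In particular, (7) is feasible within $U$. Suppose also that $U$ is convex and $f_\theta$ is uniformly Lipschitz in $u$. For a $U$-valued Carathéodory law $u_*(t,x)$, one may then use the blend (cf. [18])
$$k_\theta=\kappa_\theta+\mathrm{sat}(H_\theta/d)(u_*-\kappa_\theta).$$
This changes the left side of (7) by at most a constant times $H_\theta$. Hence (7) holds with $\delta=0$ and a larger rate $\alpha$, and $u_*$ is unmodified wherever $H_\theta\ge d$.

## IV. Safe Adaptive Control with Imperfect Measurements

### IV.A Bounded Noise

The same controller solves Problem 2 when its threshold exceeds the noise level.

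**Theorem 2.** Let Assumptions 1 and 2 hold. Let $\eta>0$ and $x(0)\in S$, and let $\bar\epsilon$ be constant. Suppose that
$$R:=\frac{\bar\epsilon}{7\sqrt p\,E\nu}>1,\qquad N:=\left\lfloor\frac{p\log(1/\eta)}{\log R}\right\rfloor, \tag{17}$$
and
$$\min\{b(y(0)),\delta\}\ge\big((N+1)\Gamma+2\ell L/\alpha\big)\bar\epsilon. \tag{18}$$
Then UTB has these properties:

- (a) solutions exist for all $t\ge0$, with $u(t)\in U$ and $h(x(t))>0$;
- (b) at most $N$ episodes end;
- (c) outside at most $N$ intervals of length at most $T$,
$$u=k_{\hat\theta}(t,x_m),\qquad \|x-x_m\|\le2\bar\epsilon,\qquad \|\dot x_m-f_{\hat\theta}(x_m,u)\|\le2L\bar\epsilon.$$

**Remark 4.** Fix $p,L,\ell,\alpha,T$ and $\gamma\in[0,1)$. Suppose $\delta$ and $b(y(0))$ are at least a fixed multiple of $\eta^\gamma$. Take $\bar\epsilon=c\eta^\gamma$ with $c$ a small constant. For all small $\eta$, (17) and (18) then hold with $N=\lfloor p/(1-\gamma)\rfloor$. A fixed buffer gives $N=p$.

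### IV.B Output Feedback

For Problem 3, we treat $x(0)$ as $n$ further parameters, as in [19]. The home condition is replaced by smallness of the recent input and output.

**Assumption 3.** In (6), $(C,A)$ is observable, $f$ and $\Phi$ are globally Lipschitz and vanish at the origin, $h$ is $\ell$-Lipschitz, and $\theta_*$ lies in a known compact set $\Theta$. There are $\rho,c,\lambda>0$ such that each $\theta\in\Theta$ has:

- (a) a set $S_\theta$ with $\{\|x\|\le\rho\}\subset S_\theta\subset\{\|x\|\le c,\ h(Cx)>0\}$;
- (b) $U$-valued state feedbacks $k_\theta(t,x)$ and $\kappa_\theta(x)$, each keeping $S_\theta$ forward invariant for plant $\theta$.

The law $k_\theta$ is Carathéodory. The law $\kappa_\theta$ is $c$-Lipschitz with $\kappa_\theta(0)=0$, and its flow satisfies $\|\varphi_\theta(s,x)\|\le ce^{-\lambda s}\|x\|$ for $x\in S_\theta$.

**Theorem 3.** Under Assumption 3, there are $\rho_*,T>0$ with the following property. For every $\tau>0$, some controller measuring only $y$ ensures, whenever $\|x(0)\|\le\rho_*$, that:

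- (a) $u\in U$, $h(y)>0$, and $x$ is bounded;
- (b) outside $[0,1]$ and at most $p+n$ intervals of length at most $T+\tau$, the pair $(u,y)$ is exactly the input and output of a candidate plant $\hat\theta$ under its state feedback $k_{\hat\theta}$.

**Remark 5.** This result needs exact measurements, and the radius $\rho_*$ in its proof is exponentially small in $p+n$. It places no condition on zeros or relative degree.

## V. Examples and Discussion

### V.A Braking on an Unknown Road

Consider
$$\dot x_1=x_2,\qquad \dot x_2=(\phi(x_1)^\top\theta_*)\,u,\qquad |u|\le1,\qquad h=-x_1.$$
Here $\phi$ is bounded and Lipschitz, and the grip satisfies $\phi^\top\theta\ge\underline\mu>0$ on $\Theta$. The input limit puts this plant outside the scope of [1] and [7].

Take $\kappa_\theta=-1$, $d\le\underline\mu$ and $b=\min\{-x_1,-x_2-d\}$. On $S_b$, both terms grow at rate at least $d$ under the backup, so (15) holds with $\alpha=1$. Lemma 2 and Theorem 1 therefore apply.

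Consider any compact set of states from which full braking on road $\theta$ stays strictly clear of the wall. It lies in $\{H_\theta\ge d\}$ for small $d$ and large $T$. UTB thus uses the stopping distance of its current candidate road, which claim (e) validates against the true road, and performs at most $p$ braking tests.

### V.B The Interruptions Cannot Be Avoided

Here a controller is a deterministic causal map from $y$ to $u$ whose closed loops have unique forward solutions. It is *safe* if $x$ stays in $S$ for every $\theta_*\in\Theta$ and all admissible $w,v$.

**Theorem 4.** Let $p\ge1$, $T_{\max}\ge T>5$ and $0\le\eta<3\delta\le1$. Put
$$N_*=p\ \text{ if }\eta=0,\qquad N_*=p\left\lfloor\frac{\log(1/\eta)}{\log(3\delta/\eta)}\right\rfloor\ \text{ if }\eta>0.$$
There is a plant with $n=3$, $m=1$ and $0\in\Theta$ that satisfies Assumptions 1 and 2 with $L=4$, $\ell=\alpha=1$ and $d=\delta=b(x(0))$, and has the following property.

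For any safe controller, consider the run with $\theta_*=0$ and $w=v=0$. The set of times at which $u\ne k_0(x)$ has measure at least $N_*(T-5)$. It cannot be covered by fewer than $N_*$ intervals of length $T_{\max}$.

To compare, let UTB choose $\hat\theta_j=0$ whenever $0\in\Theta_j$. In this run $e_x\equiv0$, so UTB departs from $k_0$ only during backups. For $\eta=0$, it uses at most $p$ intervals of total length at most $pT$. The count is therefore optimal, and the duration is optimal up to the factor $1-5/T$.

For $\delta=\eta^\gamma/3$ and small $\eta$, the lower bound is $p\lfloor1/(1-\gamma)\rfloor$, and Remark 4 gives the upper bound $\lfloor p/(1-\gamma)\rfloor$. These are within a factor of two, and equal when $1/(1-\gamma)$ is an integer.

## VI. Conclusions and Future Work

Under Assumptions 1 and 2, with exact measurements and a start in the home set, ignorance of $p$ parameters costs at most $p$ interruptions of bounded length. This count is optimal, and a version of it survives small noise. The result extends the vanishing-conservatism theorem of [1] to nonlinear plants with unmatched uncertainty and limited inputs.

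Several limitations remain. UTB is a hybrid controller, and its backups are deliberate experiments, although the command needs no excitation. The factor $e^{LT}$ can make the admissible noise small. We have not analyzed a zero-order-hold implementation or run simulations. Time-varying parameters and noisy output feedback are left for future work.

## Appendix I

Throughout, $\tilde\theta=\theta_*-\hat\theta$ and $H=H_{\hat\theta}$. By (13), every threshold satisfies $\Gamma\epsilon(t,\beta)\le\min\{[\beta],1\}$.

### I.A Proof of Lemma 1

We have $\dot x=f_{\theta_*}(y,u)+\tilde w$ with $\|\tilde w\|\le(L+1)\eta$.

During tracking, $\zeta=x-x_m-\Omega\tilde\theta$ satisfies $\dot\zeta=-\zeta+\tilde w-v$ and $\zeta(t_j)=-v(t_j)$. Hence $\|\zeta\|\le(L+2)\eta$, and $e_x-\Omega\tilde\theta=\zeta+v$ has norm at most $(L+3)\eta\le\nu$.

During a backup,
$$e_b-Y\tilde\theta=v(t'+s)-v(t')+\int_{t'}^{t'+s}\tilde w\,dt.$$
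This has norm at most $2\eta+(L+1)T\eta\le\nu$. ∎

### I.B Results of Assumptions 1 and 2

**Lemma 3.** Suppose $\theta_*\in\Theta_j$, $x\in S$ on $[0,t']$, and $z=y(t')\in S_{\hat\theta}$. Let $\sigma\le T$ and $\omega_W=\max_{s\le\sigma}\omega_j(W(s,z))$. Let $\epsilon>0$ satisfy
$$\omega_W\le\epsilon,\qquad \nu\le\frac{\epsilon}{2E},\qquad \Gamma\epsilon\le1,\qquad 3\ell E\epsilon\le[H(z)].$$
Then the backup can be run on $[t',t'+\sigma]$. Along it, $h(x)>0$, and both $x$ and $y$ stay within $2E\epsilon$ of $\varphi=\varphi_{\hat\theta}(\cdot,z)$. Moreover,
$$\omega_Y:=\max_{s\le\sigma}\omega_j(Y(s))\ge\omega_W/E-\nu.$$

*Proof.* Note that $\eta\le\epsilon/8$. By (8), $h(x(t'))\ge[H(z)]-\ell\eta>0$. Work on the maximal subinterval on which the solution exists and $h(x)>0$. There $x,y\in X$.

Put $g_\theta=f_\theta(\cdot,\kappa_{\hat\theta}(\cdot))$ and $\psi(s)=y(t'+s)-\varphi(s)$. By Lemma 1, for some $\xi$ with $\|\xi\|\le\nu$,
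$$\begin{aligned}\psi(s)&=\int_0^s\big(g_{\theta_*}(y)-g_{\theta_*}(\varphi)\big)+W(s,z)\tilde\theta+\xi(s)\\&=\int_0^s\big(g_{\hat\theta}(y)-g_{\hat\theta}(\varphi)\big)+Y(s)\tilde\theta+\xi(s).\end{aligned}$$

Gronwall's inequality applied to the first line gives $\|\psi\|\le E(\epsilon+\nu)\le\frac32E\epsilon$. Thus $\|x-\varphi\|\le2E\epsilon$, and (8) gives
$$h(x)\ge[H(z)]-2\ell E\epsilon\ge\ell E\epsilon.$$
So $x$ is bounded and $h(x)$ is bounded away from zero. The subinterval is therefore all of $[t',t'+\sigma]$.

The second line gives $\|\psi(s)\|\le e^{Ls}(\omega_Y+\nu)$. Hence
$$\omega_j(W-Y)\le\|W-Y\|\le L\int_0^\sigma\|\psi\|\,ds\le(E-1)(\omega_Y+\nu).$$
It follows that $\omega_W\le E(\omega_Y+\nu)$. ∎

**Lemma 4.** Suppose $\theta_*\in\Theta_j$, $x\in S$ on $[0,t_j]$, and $b(y(t_j))>0$. Suppose also that one of the following holds:

- (A) $\eta=0$;
- (B) $\eta>0$, $\bar\epsilon$ is constant, $\nu\le\bar\epsilon/(2E)$, and $m_j:=\min\{b(y(t_j)),\delta-2\ell L\bar\epsilon/\alpha\}\ge\Gamma\bar\epsilon$.

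Then episode $j$ is well defined, and $h(x)>0$ throughout it. If it ends, then
$$\theta_*\in\Theta_{j+1},\qquad b(y(t_{j+1}))>0,\qquad \omega_j(a_j^\top)>0,\qquad |a_j|\le L(1+T).$$
In case (B), we also have $m_{j+1}\ge m_j-\Gamma\bar\epsilon$ and $\omega_j(a_j^\top)\ge\bar\epsilon/(2E)$.

*Proof.* We follow the four steps.

*Check.* Put $\beta=b(y(t_j))$. The threshold satisfies $\nu\le\epsilon/(2E)$, since $\nu=0$ in case (A) and $\epsilon=\bar\epsilon$ in case (B). Also $[H(y(t_j))]\ge[\beta]\ge4\ell E\epsilon$. If the backup is run, Lemma 3 applies with $\omega_W=\epsilon$ and gives $\omega_Y\ge\epsilon/(2E)$. With Assumption 2(c), it also gives
$$b(y(t_{j+1}))\ge[\beta]-\tfrac34\Gamma\epsilon>0. \tag{19}$$

*Track.* Since $H\ge b$ on $S_b$, the trigger is inactive at $t_j$. Work on the maximal interval on which the solution exists, $H(x_m)>0$, $h(x)>0$, and no trigger has fired.

On this interval $\|e_x\|\le\epsilon\le1/4$ and $\eta\le1/4$, so $x,y,x_m\in X$. Also $H(y)\ge H(x_m)-\ell\epsilon>0$. Thus $\Delta_j(y)$ is defined, and it is continuous by continuous dependence of the flow. By (10),
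$$\|\dot x_m-f_{\hat\theta}(x_m,u)\|\le2L\epsilon. \tag{20}$$
For almost every $t$, $\frac{d}{dt}H(x_m)=DH(x_m;\dot x_m)$, and $DH(x_m;\cdot)$ is $\ell$-Lipschitz. Therefore (7) gives
$$\tfrac{d}{dt}H(x_m)\ge-\alpha(H(x_m)-\delta)-2\ell L\epsilon\qquad\text{whenever }H(x_m)\le d.$$

In case (A), the right side is at least $-(\alpha+L)H(x_m)$. Hence
$$[H(x_m(t))]\ge e^{-(\alpha+L)(t-t_j)}[b(y(t_j))].$$
In case (B), the right side is positive whenever $H(x_m)<m_j$. Hence $H(x_m)\ge m_j$ and $\epsilon=\bar\epsilon$.

In both cases $\nu\le\epsilon/(2E)$, and (8) at $s=0$ yields
$$h(x)\ge[H(x_m)]-\ell(\epsilon+\eta)\ge\tfrac12[H(x_m)].$$
Assumption 1(b) gives linear growth, which excludes finite escape. So the interval is unbounded or ends at a trigger.

*Return.* At the trigger, put $\beta=H(x_m)$. Then $\Delta_j(y)\le\epsilon$ and $[H(y)]\ge[\beta]-\ell\epsilon\ge3\ell E\epsilon$. Lemma 3 applies with $\sigma=T$. By (8),
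$$b(y(t_{j+1}))\ge[\beta]-\ell\epsilon-2\ell E\epsilon,$$
so (19) holds again. There are three possible triggers.

- If $\Delta_j(y)=\epsilon$, Lemma 3 gives $\omega_Y\ge\epsilon/(2E)$.
- If $\|e_x\|=\epsilon$, Lemma 1 gives $\omega_j(\Omega)\ge\epsilon-\nu\ge\epsilon/(2E)$.
- If the clock rule fired, then $\eta=0$ and $\Omega\tilde\theta=e_x\ne0$ at some recorded time. At that time $\omega_j(\Omega)>0$.

*Update.* The width of a matrix is the largest width of its rows, which gives the bounds on $\omega_j(a_j^\top)$. Lemma 1 gives $\theta_*\in\Theta_{j+1}$. The bound on $|a_j|$ follows from $\|\Omega\|\le L$ and $\|Y\|\le LT$. In case (B), $[\beta]\ge m_j$ in (19), so $m_{j+1}\ge m_j-\Gamma\bar\epsilon$. ∎

### I.C Proof of Theorem 1

**Proof of Claims (a)–(c).** By induction, Lemma 4(A) applies to every episode. Suppose episode $j$ ends. Since $\omega_j(a_j^\top)>0$, the function $a_j^\top\theta$ is not constant on $\Theta_j$. Since $\nu=0$, it is constant on the nonempty set $\Theta_{j+1}$. The dimension of the affine hull therefore drops, which can happen at most $p$ times.

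The last episode thus tracks forever. Each earlier episode contributes at most two switches. Existence and safety follow from Lemma 4, and all the feedbacks take values in $U$.

**Proof of Claim (d).** While tracking with $e_x=0$, we have $x=x_m$, so (10) reduces to (5). Let $s_j$ be the infimum of the tracking times in episode $j$ at which $e_x\ne0$. If $s_j$ is finite, the clock rule stops tracking by $s_j+\tau$.

Hence the exceptional times of an episode that ends lie in a final interval of length at most $T+\tau$. In the last episode, $e_x\equiv0$.

**Proof of Claim (e).** The inequalities used in the return step of Lemma 4 hold at every tracking time. Apply Lemma 3 with $\epsilon\le\bar\epsilon(t)$.

**Proof of Claim (f).** In the last episode $j$, $x$ solves (5) for $\hat\theta_j$ from $x(t_j)\in S_b$. Its asymptotic error is at most $M(\hat\theta_j)$. Since $\theta_*\in\Theta_j$, this is at most $M(\theta_*)+\iota$. ∎

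### I.D Proof of Corollary 1

Let $X$ be the open unit neighborhood of $\mathcal C_0$. Put $h=b=H_\theta=\bar h$, $d=\delta+1$, $\kappa_\theta=0$ and
$$k_\theta=\Lambda^{-1}(Kx+r_s+F(x)\vartheta).$$
On the compact set $\overline X\cap\{\bar h\ge0\}$, condition (2) and boundedness of $r_*$ show that $\mu=0$ whenever $B^\top g$ is sufficiently small. Thus $r_s$ is bounded and continuous in $x$ there.

Let $U$ be a closed ball about $0$ containing the corresponding values of all the $k_\theta$. After scaling the parameters, Assumptions 1 and 2 hold with $T=0$. Since (5) equals (3) for every $\theta$, Theorem 1 gives the first statement.

Now let $\bar h(x(0))=0$, with $\Lambda$ positive diagonal. Apply the constant input $u=cB^\top g(x(0))$. If $B^\top g(x(0))\ne0$, a large $c$ gives $\dot{\bar h}(0)>0$ for all parameters. Otherwise (2) gives the same inequality. By compactness, there is $t'\in(0,\tau]$ such that $\bar h>0$ on $(0,t']$ for all parameters. Start UTB at $t'$. ∎

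### I.E Proof of Lemma 2

The map $\varphi_\theta(s,\cdot)$ is $e^{Ls}$-Lipschitz, which gives the value of $\ell$. For every real $\beta$, we have $d+e^{-\alpha s}(\beta-d)\ge[\beta]$. This inequality and (16) give (8). Together with (15) and $b\le h$, it also gives Assumption 2(c).

Let $x\in S_\theta$, so that $\varphi_\theta(T,x)\in S_b$. For $s\ge T$, (15) yields
$$e^{\alpha s}\big(h(\varphi_\theta(s,x))-d\big)\ge e^{\alpha s}\big(b(\varphi_\theta(s,x))-d\big)\ge e^{\alpha T}\big(b(\varphi_\theta(T,x))-d\big).$$
Hence $e^{\alpha t}(H_\theta(\varphi_\theta(t,x))-d)\ge H_\theta(x)-d$ for all $t\ge0$. Since $H_\theta$ is Lipschitz, letting $t\downarrow0$ gives (7) with $\delta=d$. ∎

## Appendix II

### II.A Proof of Theorem 2

**Proof of Claims (a) and (b).** Since $R>1$, we have $\nu\le\bar\epsilon/(2E)$ and $\eta<1$. By (18) and induction, $m_j\ge(N+1-j)\Gamma\bar\epsilon$, and Lemma 4(B) applies to every episode $j\le N$ that occurs.

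Suppose episodes $0,\dots,N$ all end. Define
$$G_0=I,\qquad G_{j+1}=\frac{p}{p+1}G_j+\frac1{p+1}\,\frac{a_ja_j^\top}{4\nu^2}.$$
By (14) and induction, $(\theta-\theta')^\top G_j(\theta-\theta')\le1$ for all $\theta,\theta'\in\Theta_j$. The Cauchy–Schwarz inequality then gives
$$a_j^\top G_j^{-1}a_j\ge\omega_j(a_j^\top)^2\ge\frac{\bar\epsilon^2}{4E^2}.$$
Since $(p/(p+1))^p>1/3$, the matrix determinant lemma yields
$$\frac{\det G_{j+1}}{\det G_j}=\Big(\frac p{p+1}\Big)^p\Big(1+\frac{a_j^\top G_j^{-1}a_j}{4p\nu^2}\Big)\ge\frac{\bar\epsilon^2}{48pE^2\nu^2}\ge R^2.$$
On the other hand, $|a_j|/(2\nu)\le1/\eta$, so $G_j\preceq\eta^{-2}I$. Thus $R^{2(N+1)}\le\eta^{-2p}$, contradicting (17). Some episode $j\le N$ therefore never ends, and Lemma 4 gives existence and safety.

**Proof of Claim (c).** Each episode that ends contains one backup, of length at most $T$. At all other times (10) and (20) hold, and $\|x-x_m\|\le\bar\epsilon+\eta\le2\bar\epsilon$. ∎

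### II.B Proof of Theorem 3

*Constants.* The term $f+\Phi\theta$ is bounded by a constant times $\|(y,u)\|$, uniformly on $\Theta$. Observability and variation of constants therefore give $c_1\ge1$ such that every candidate plant satisfies
$$\|x(t)\|\le c_1\sup_{[t-1,t)}\|(y,u)\|,\qquad t\ge1. \tag{21}$$
By Assumption 3, there is $c_2\ge1$ such that $\|(y,u)(s)\|\le c_2e^{-\lambda s}\|x\|$ along the backup of plant $\theta$ from any $x\in S_\theta$. Put
$$\rho_j=(1+c_1c_2)^{j-p-n}\rho/c_1.$$
Choose $T\ge1$ with $c_2ce^{-\lambda(T-1)}\le\rho_0$. Choose $\rho_*>0$ so that $u=0$ gives $\|x\|\le\rho$ and $\|y\|\le\rho_0$ on $[0,1]$, for all $\theta\in\Theta$ and $\|x(0)\|\le\rho_*$. Apply this input, which is safe, and set $t_0=1$.

*Candidates.* A candidate is now a pair $(\theta,x_0)\in\Theta\times\{\|x_0\|\le\rho_*\}$. By uniqueness of solutions, it reproduces a record $(u,y)$ on $[0,t]$ exactly when
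$$y(s)=Ce^{As}x_0+\int_0^sCe^{A(s-s')}f_\theta(y(s'),u(s'))\,ds'\qquad\text{for all }s\le t.$$
These conditions are affine in $(\theta,x_0)$. Let $\Xi_j$ be the compact set of candidates that reproduce the record up to $t_j$. It contains the true pair.

*An episode.* Assume that $j\le p+n$ and $\|(y,u)\|\le\rho_j$ on $[t_j-1,t_j)$. Select a model in $\Xi_j$, with parameter $\hat\theta$. By (21), its state at $t_j$ has norm at most $c_1\rho_j\le\rho$, so it lies in $S_{\hat\theta}$.

For $t\ge t_j$ and $\sigma\in[0,T]$, let *plan* $(t,\sigma)$ be the input generated by this model under $k_{\hat\theta}$ on $[t_j,t]$ and then under $\kappa_{\hat\theta}$ for time $\sigma$. Let $\hat y$ be the model's output. Let $\Delta(t,\sigma)$ be the largest deviation from $\hat y$ on $[t_j,t+\sigma]$ of the output of any candidate in $\Xi_j$ driven by this input. Put
$$\epsilon(t,\sigma)=\min\Big\{\rho_0,\ \frac1{2\ell}\min_{[t_j,t+\sigma]}h(\hat y)\Big\}>0.$$
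The plan input, extended by zero, is continuous in $(t,\sigma)$ in the $L^1$ norm. Gronwall's inequality therefore makes $\Delta$ and $\epsilon$ continuous. Also $\Delta(t_j,0)=0$.

First raise $\sigma$ from $0$ to $T$ with $t=t_j$; this is only a computation. Then let $t$ advance in real time with $\sigma=T$, applying the model's input to the plant. Stop as soon as $\Delta=\epsilon$, or at the first $t\in t_j+\tau\mathbb N$ by which $y$ has differed from $\hat y$. Execute the rest of the current plan and end the episode.

*Induction.* Throughout the episode, $\|y-\hat y\|\le\min\{\rho_0,h(\hat y)/(2\ell)\}$, so $h(y)>0$.

If the stop occurs while $\sigma$ is being raised, then $\|(y,u)\|\le c_1c_2\rho_j+\rho_0\le\rho_{j+1}$ during the episode. Otherwise, $\|(y,u)\|\le2\rho_0\le\rho_{j+1}$ during its last unit of time. In either case the required bound holds on $[t_{j+1}-1,t_{j+1})$.

At any stop, $\Delta>0$. Two members of $\Xi_j$ then respond differently to the executed input, so at least one violates the new affine conditions. Hence the affine hull of $\Xi_{j+1}$ has smaller dimension than that of $\Xi_j$. At most $p+n$ episodes end, which closes the induction.

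Both $u$ and $y$ are bounded, so $x$ is bounded by (21). This proves (a). The clock rule gives (b), exactly as in Theorem 1(d). ∎

## Appendix III

### III.A Proof of Theorem 4

*The plant.* Put $q=N_*/p\ge1$. Let $Q=3\delta/\eta$ if $\eta>0$, and $Q=1$ otherwise. Write each $i\in\{1,\dots,N_*\}$ as $i=(l-1)p+r$, with $1\le l\le q$ and $1\le r\le p$. Define
$$G=T+3N_*T_{\max}+1,\qquad s_i=i(G+T_{\max}+1),\qquad P(t)=2\sum_iQ^{l-q}\chi(t-s_i)\,\mathbf e_r.$$
Here $\chi(s)=\max\{0,1-|s-1|\}$, and $\mathbf e_r$ is the $r$th unit vector. The plant is
$$\dot x_1=1,\qquad \dot x_2=u,\qquad \dot x_3=-x_3+\mathrm{sat}(x_2)P(x_1)^\top\theta,$$
with disturbances as in (4). Take $U=[-1,1]$, $\Theta=\{|\theta|\le1/2\}$, $x(0)=(0,-1,0)$ and $h=\delta-x_3$.

*The assumptions.* Take $X=\mathbb R^3$, $\kappa_\theta=-1$ and $b=\min\{-x_2,h\}$. For $\theta\ne0$, let $H_\theta=b$ and $k_\theta=-1$. For $\theta=0$, let $H_0=\min\{T-x_2,h\}$, and let $k_0$ be $T-\delta-x_2$ clipped to $U$.

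The function $P$ is bounded by $2$ and is $2$-Lipschitz, so $L=4$ and $\ell=1$ are valid. If $\theta=0$ or $x_2\le0$, then $\dot h=\delta-h$. Under the backup, $x_2$ decreases at unit rate. These two facts give Assumption 2(b) and (c).

They also give (7) for every active term of the minimum except $T-x_2$. When that term is active and lies in $(0,\delta]$, its derivative under $k_0$ is $-(T-x_2-\delta)$, as required.

*Safety forces $x_2(s_i)<3$ in the nominal run.* Let $\theta^i=\frac32\delta Q^{q-l}\mathbf e_r$. The definition of $q$ gives $3\delta Q^{q-1}\le1$, so $\theta^i\in\Theta$. For $t\le s_i$, we have $|P(t)^\top\theta^i|\le\eta$.

Using the nominal signal $x_2$, define $w_3=-\mathrm{sat}(x_2)P^\top\theta^i$ before $s_i$ and $w_3=0$ afterwards. Set all other disturbances to zero. This choice is admissible, and the run for $\theta^i$ coincides with the nominal run up to $s_i$. In particular, $x_3(s_i)=0$.

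If $x_2(s_i)\ge3$, then $x_2\ge1$ on $[s_i,s_i+2]$. The run for $\theta^i$ then has
$$x_3(s_i+2)=3\delta\int_0^2e^{s-2}\chi(s)\,ds=3\delta(1-e^{-1})^2>\delta,$$
which is unsafe.

*Counting.* Let $O$ be the set of times at which $u\ne k_0(x)$ in the nominal run. If its measure exceeds $N_*T_{\max}$, both claims hold. Suppose it does not.

Whenever $x_2<T-2$, we have $\dot x_2=1$ outside $O$ and $\dot x_2\ge-1$ on $O$. Hence $x_2\ge-1-N_*T_{\max}$ at all times. If $x_2<T-2$ throughout the window $[s_i-G,s_i]$, then
$$x_2(s_i)\ge-1-N_*T_{\max}+G-2N_*T_{\max}=T,$$
which is impossible.

So $x_2$ descends from $T-2$ to below $3$ within each window, and each window contains more than $T-5$ units of $O$. There are $N_*$ windows, separated by more than $T_{\max}$. Both claims follow. ∎
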